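# Exact Worst Case and Critical Evaluation Depth of Modified Policy Iteration under Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study modified policy iteration on finite discounted Markov decision processes (MDPs) when each of its $K$ evaluation backups is corrupted independently with a fixed probability. A corrupted backup may expand the evaluation error by a bounded factor, while policy improvement is not attacked. Yekkehkhany, Feng, and Lavaei proved near-optimality with high probability under a drift condition, provided that $K$ exceeds a threshold depending on the precision $\epsilon$, the confidence, and an action gap. Under the same drift condition, we prove almost sure convergence for every $K\ge1$, and termination in $O(\log(1/\epsilon))$ rounds above a threshold independent of all three quantities. We then determine the exact worst-case policy loss for every attack pattern. It follows a two-dimensional recursion. The worst-case expected termination time has order $\log(1/\epsilon)$, $\log^2(1/\epsilon)$, or $\epsilon^{-\kappa}$ with $\kappa>0$, according as the Lyapunov exponent of the recursion is negative, zero, or positive. Under nondegeneracy conditions, we also find the critical $K$, including its leading constant, as the discount factor tends to one. The lower bounds use a fixed tie-breaking order and MDPs that depend on the time horizon or on $\epsilon$.**

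***Index Terms*— Adversarial Computation; Modified Policy Iteration; Lyapunov Exponent.**

## I. Introduction and Related Work

Modified policy iteration [1], [2] solves a Markov decision process by alternating a greedy improvement with $K$ inexpensive backups of the current policy. When these backups are delegated to edge or cloud servers, an adversary may tamper with some of them. The user then needs to know how large $K$ must be and how long the computation will take.

Yekkehkhany, Feng, and Lavaei [3] introduced a model for this question. A backup is performed correctly with probability $p$, in which case the evaluation error contracts by the discount factor $q$. Otherwise, the error may expand by a factor $Q$. Their main theorem assumes $p\log q+(1-p)\log Q<0$. It shows that the output is near-optimal with confidence $1-a$ if $K$ exceeds a threshold that diverges as the precision $\epsilon$, the failure probability $a$, or an action gap $\delta$ tends to zero. Their bound on the number of rounds contains a factor $(1-a)^{-N}$, where $N$ is the iteration count of exact policy iteration. Their companion work with Ying [4] treats value iteration under the condition $pq^2+(1-p)Q^2<1$.

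For additive evaluation errors, propagation bounds are given in [5], [6]. Their tightness follows from the chain example of Bertsekas and Tsitsiklis [7, Example 6.4] and its extension by Lesner and Scherrer [8]. Inexact policy iteration [9] instead enforces a relative accuracy in every evaluation. These results do not determine the behavior of the model in [3]. There, the admissible error depends on the current iterate, an evaluation can end with a larger error than it began with, and the adversary cannot choose when to act.

In this paper, we determine the worst case of that model without changing the algorithm.

- Theorem 1 removes the threshold on $K$ from the accuracy guarantee of [3] and gives the exact condition for almost sure convergence on every MDP. Under the drift condition, it also gives a threshold depending only on $(p,q,Q)$ for termination in logarithmic time.
- Theorem 2 bounds the policy loss. For any finite horizon, one MDP and one adversary attain the bound on all attack patterns simultaneously.
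- Theorem 3 gives the order of the worst-case expected termination time for all parameters. In the slow regime, Theorem 4 attains nearly the same order with $O(\log^3(1/\epsilon))$ states.
- Theorem 5 locates the critical $K$ as $q\to1$, when $Q$ is bounded and both the attack probability and the drift are at least of order $1-q$.

The upper bounds hold for any tie-breaking. The lower bounds use a fixed order on actions and an adversary who knows the MDP but not the future attack times.

Several ingredients are borrowed. Shifting a vector by its Bellman residual is classical (see [9, Proposition 9]), and tracking a one-sided residual together with a distance follows [5]. Our extremal MDP develops the chains of [7], [8], which also exploit ties. The growth exponents are analogues of those for random matrix products [10], [11].

Section II fixes notation. Section III presents the attack model and the convergence theorem, and Section IV determines the worst case. Section V gives an example, and Section VI concludes.

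## II. Problem Statement and Preliminaries

Consider a finite MDP with rewards bounded in absolute value by $R>0$ and discount factor $q\in(0,1)$. Put $H=1/(1-q)$. For a deterministic policy $\mu$, let $T_\mu v=r_\mu+qP_\mu v$, with fixed point $V^\mu$. Let $Tv=\max_\mu T_\mu v$, with fixed point $V^*$. A policy is greedy for $v$ if $T_\mu v=Tv$. The norm $\|\cdot\|$ is the infinity norm. Inequalities between vectors and additions of scalars are entrywise.

We measure a vector $v$ by
$$L(v)=\|(V^*-v)^+\|,\qquad G(v)=H\|(v-Tv)^+\|,\qquad S(v)=L(v)+G(v).$$
Since $\|V^*-v\|\le H\|Tv-v\|$, we have
$$\max\{L(v),G(v)\}\le H\|Tv-v\|.\tag{1}$$

*Lemma 1:* Let $\mu$ be greedy for $v$, and let $L\ge L(v)$ and $G\ge G(v)$. Then $w=v-G$ satisfies
$$w\le T_\mu w\le T_\mu^2w\le\dots\le V^\mu.\tag{2}$$
Moreover,
$$\begin{aligned}\max\{\|Tv-V^\mu\|,\|Tv-V^*\|\}&\le q\max\{L,G\},\\ \|V^*-V^\mu\|&\le q(L+G),\\ \max\{\|v-V^*\|,\|Tv-v\|\}&\le L+G.\end{aligned}\tag{3}$$

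*Proof:* We have $T_\mu w=Tv-qG\ge v-G=w$, and monotonicity gives (2). Together with $V^*\le v+L$, this yields
$$v-G\le V^*\le v+L,\qquad Tv-qG\le V^\mu\le V^*\le Tv+qL.$$
Each inequality in (3) follows from these two chains. ■

## III. Adversarial Attack Model and Convergence Analysis

We use the model of [3], with $p\in(0,1)$, $Q\ge1$, and $K\ge1$. Start from any $v_0$ with $\|v_0\|\le RH$. In [3], this vector is the output of the initial evaluation. Round $n\ge1$ consists of two steps.

- *Improvement:* Choose $\mu_n$ greedy for $v_{n-1}$ and set $u_0=Tv_{n-1}$.
- *Evaluation:* Each step $k=1,\dots,K$ is independently *clean* with probability $p$, in which case $u_k=T_{\mu_n}u_{k-1}$. Otherwise, the adversary selects any $u_k$ with
$$\|u_k-V^{\mu_n}\|\le Q\|u_{k-1}-V^{\mu_n}\|,\qquad \|u_k\|\le RH.\tag{4}$$
The round returns $v_n=u_K$.

The method stops at $\tau_\epsilon=\min\{n\ge0:\|Tv_n-v_n\|<\epsilon\}$ and outputs $Tv_{\tau_\epsilon}$ and $\mu_{\tau_\epsilon+1}$. For the analysis, the iteration is continued past this time. All iterates have norm at most $RH$, so (1) gives $S(v_n)\le\bar S:=4RH^2$. We assume $0<\epsilon<\bar S$.

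Let $A_n$ be the number of attacks in round $n$. The round is *clean* if $A_n=0$ and *attacked* otherwise. Define
$$\Pi_n=q^{K-A_n}Q^{A_n},\qquad \lambda=-p\log q-(1-p)\log Q,\qquad \rho(\theta)=pq^\theta+(1-p)Q^\theta.$$
Then $\mathbb E\,\Pi_n^\theta=\rho(\theta)^K$. Since $\rho$ is convex with $\rho(0)=1$ and $\rho'(0)=-\lambda$, some $\theta\in(0,1]$ has $\rho(\theta)<1$ exactly when $\lambda>0$.

For comparison, [3, Theorem 1] assumes $\lambda>0$ and, for some $\ell\in(0,\lambda)$,
$$K\ge\max\left\{\frac{\log(1/a)\log^2(Q/q)}{2(\lambda-\ell)^2},\ \frac1\ell\log\frac{2RH}{\min\{\frac{\delta}{2q},\frac{\epsilon}{1+q}\}}\right\},\tag{5}$$
where $\delta$ is the smallest gap between a best and a non-best action value over all states and policies. It bounds the two output errors by $2H\epsilon$ and $4H\epsilon$ with confidence $1-a$.

For $x=(L,G)\ge0$, write $|x|=L+G$ and define
$$\begin{aligned}F_0(x)&=\big(q|x|-q^{K+1}G,\ q^{K+1}G\big),\\ F_j(x)&=\big(q|x|+d,\ (1+q)Hd\big),\qquad d=q^{K+1-j}Q^j\max\{L,G\},\quad 1\le j\le K.\end{aligned}\tag{6}$$
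These maps are monotone and positively homogeneous. For $j\ge1$, we have $|F_j(x)|=q|x|+2Hd$. Hence, with $\Pi=q^{K-j}Q^j$,
$$|F_0(x)|=q|x|,\qquad q(1+H\Pi)|x|\le|F_j(x)|\le q(1+2H\Pi)|x|.\tag{7}$$

*Lemma 2:* In every round, $(L(v_n),G(v_n))\le F_{A_n}(L(v_{n-1}),G(v_{n-1}))$.

*Proof:* Write $v=v_{n-1}$, $v'=v_n$, $\mu=\mu_n$, $L=L(v)$, and $G=G(v)$. In a clean round, $v'=T_\mu^{K+1}(v-G)+q^{K+1}G$. By (2),
$$v'\ge Tv-qG+q^{K+1}G\ge V^*-q(L+G)+q^{K+1}G.$$
Furthermore,
$$v'-Tv'\le v'-T_\mu v'=(qP_\mu)^{K+1}(v-Tv)\le q^{K+1}G/H.\tag{8}$$
In an attacked round, (3) and (4) give $\|v'-V^\mu\|\le d$, with $d$ as in (6). Thus $V^*-v'\le q(L+G)+d$, and
$$v'-Tv'\le(I-qP_\mu)(v'-V^\mu)\le(1+q)d.\tag{9}$$
■

*Theorem 1:* The following statements hold for every finite MDP and every adversary.

(a) For every $K\ge1$, $\tau_\epsilon$ is finite almost surely, and
$$\|Tv_{\tau_\epsilon}-V^*\|<qH\epsilon,\qquad\|V^{\mu_{\tau_\epsilon+1}}-V^*\|<2qH\epsilon.$$

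(b) If $K\lambda+\log(1/q)>0$, then almost surely $v_n\to V^*$ and $\mu_n$ is optimal for all large $n$. If this inequality fails, an adversary can almost surely prevent convergence to $V^*$ on a one-state MDP.

(c) Let $\theta\in(0,1]$ satisfy $\rho(\theta)<1$, and suppose that
$$K\ge\frac{\log\big((2H)^{1+\theta}/\theta\big)}{\log(1/\rho(\theta))}.\tag{10}$$
Then, for every $a\in(0,1)$, with probability at least $1-a$,
$$\tau_\epsilon\le1+2H\left(\log\frac{\bar S}{\epsilon}+\frac1\theta\log\frac1a\right)\quad\text{for all }\epsilon\in(0,\bar S).$$

*Proof:* (a) By Lemma 2 and (7), any $m$ consecutive clean rounds leave $S(v_n)\le q^m\bar S$. Arbitrarily long clean runs occur almost surely, so (3) gives termination. The error bounds are the standard consequence of the stopping test and follow from (1) and (3).

(b) Since the MDP is finite, there is $r>0$ such that every policy greedy for a vector within distance $r$ of $V^*$ is optimal. Whenever $\|v_{n-1}-V^*\|\le r$, we therefore have
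$$\|v_n-V^*\|\le q\Pi_n\|v_{n-1}-V^*\|.$$
The random walk with steps $\log(q\Pi_n)$ has mean step $-K\lambda-\log(1/q)<0$. It tends to $-\infty$, and for some $B\ge0$ it never exceeds $B$ with positive probability.

Choose $m$ with $q^m\bar S\le re^{-B}$. Let $E_k$ be the event that rounds $k+1,\dots,k+m$ are clean and that the walk restarted at time $k+m$ never exceeds $B$. These events are shifts of one event of positive probability. By ergodicity, one of them occurs almost surely. On $E_k$, the error stays at most $r$ from time $k+m$ onward and tends to zero.

For the converse, take one state with zero reward, $v_0=RH$, and the attack $u\mapsto\min\{Qu,RH\}$. If $v_n\to0$, truncation eventually ceases, so the same walk tends to $-\infty$. This has probability zero when its mean step is nonnegative.

(c) Condition (10) says that $(2H)^\theta\rho(\theta)^K\le\theta/(2H)$. Using $(1+x)^\theta\le1+x^\theta$ and $q\le e^{-1/H}$, we obtain
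$$\mathbb E\big[(q(1+2H\Pi_n))^\theta\big]\le e^{-\theta/H}\Big(1+\frac{\theta}{2H}\Big)\le e^{-\theta/(2H)}.$$
Thus $e^{n\theta/(2H)}\prod_{i\le n}(q(1+2H\Pi_i))^\theta$ is a nonnegative supermartingale. By Ville's inequality, it never exceeds $1/a$ with probability at least $1-a$. On that event, Lemma 2 and (7) give $S(v_n)\le\bar S a^{-1/\theta}e^{-n/(2H)}$ for all $n$. Now apply (3). ■

## IV. Worst-Case Analysis of the Attacked Method

We now show that the recursion (6) is exact. Define
$$M_{m,n}=|F_{A_n}\circ\dots\circ F_{A_{m+1}}(1,0)|,\qquad M_{n,n}=1,\qquad M_n=M_{0,n}.$$
These quantities depend only on the parameters and the attack counts.

*Lemma 3:* For all $x\ge0$ and $m\le n$,
$$\tfrac12|x|M_{m,n}\le|F_{A_n}\circ\dots\circ F_{A_{m+1}}(x)|\le|x|M_{m,n}.$$
In particular, $\frac12M_mM_{m,n}\le M_n\le M_mM_{m,n}$.

*Proof:* Assume $|x|=1$. After $k$ initial clean rounds, the trajectory from $(1,0)$ is at $(q^k,0)$. The trajectory from $x$ has the same coordinate sum, and its larger coordinate lies in $[q^k/2,q^k]$. For $j\ge1$, the map $F_j$ depends only on the sum and the larger coordinate. After the first attacked round, the second trajectory therefore lies between one half of the first and the first. Monotonicity and homogeneity preserve this relation. ■

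The extremal adversary must respect the norm bound in (4). Put
$$\bar d=\frac{q^KR}{3H},\qquad\sigma=2H^2\bar d.$$
Let $\tilde F_j$ be $F_j$ with $d$ replaced by $\min\{d,\bar d\}$, and let $\tilde F_0=F_0$. If $0<|x|\le\sigma$, then $q|x|\le|\tilde F_j(x)|\le\sigma$, and the first inequality is strict for $j\ge1$.

Take $x_\emptyset\ge0$ with $0<|x_\emptyset|\le\sigma$ and a finite prefix-closed set of words $h$ over $\{0,\dots,K\}$. Define $x_{hj}=\tilde F_j(x_h)$, and write $x_h=(L_h,G_h)$ and $S_h=|x_h|$. The associated *tree MDP* has the following deterministic parts.

- A *root path* $z^0\to z^1\to\dots\to z^K$, with $z^K$ absorbing.
- For each word $h$, a *triangle* $C_h=\{(h,1),(h,2),(h,3)\}$ with an *exit* $z_h$, where $z_\emptyset=z^0$ and $z_{hj}=(h,1)$. The action *cycle* moves $(h,1)\to(h,2)\to(h,3)\to(h,1)$ with reward $-(1-q)qS_h$. The action *leave* moves to $z_h$ with reward zero.
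- For each word $h$, a *probe*, which is a path of $K$ states leading into $z_h$.

On the paths, both actions advance with reward zero. Ties are resolved in favor of cycle, which can be arranged for any fixed order by labeling the actions. All rewards lie in $[-R,0]$, and $V^*=0$.

We call $v$ *aligned with $h$* if the following conditions hold.

- (A1) $v(z_h)=-L_h$, and $v=G_h-qS_h$ on $C_h$.
- (A2) $v-Tv\le G_h/H$ throughout the tree.
- (A3) Except at $z_h$, $v$ vanishes on the path of leave actions from $z_h$ to $z^K$. Also, $v(g,2)\le0$ for every proper prefix $g$ of $h$.

*Lemma 4:* Suppose that a round starts from $v$ aligned with $h$ and selects $\mu$. Then $V^\mu=-qS_h$ on $C_h$, and $\|Tv-v\|\ge S_h/(2H)$. Moreover, an adversary who does not know future attack times can ensure the following: if the round contains $j$ attacks and $hj$ is a word of the tree, its output $v'$ is aligned with $hj$.

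*Proof:* Write $L,G,S$ for $L_h,G_h,S_h$.

*Step 1: Earlier triangles.* Let $g$ be a proper prefix of $h$. At $(g,1)$ and $(g,3)$, leave has action value zero and cycle has negative action value, by (A1) and (A3). Thus $Tv=V^\mu=0$ at these states and on the root path.

Clean steps preserve these zeros. The adversary below outputs $V^\mu$ on all earlier triangles and on the root path, so its steps preserve them as well. Since $K\ge1$, it also follows that $v'(g,2)\le0$. To prove (A3) for $hj$, it remains only to check $v'(h,2)\le0$.

*Step 2: The current triangle.* On $C_h$, leave has action value $-qL$. Cycle has the same value, since $-(1-q)qS+q(G-qS)=-qL$. Hence $\mu$ cycles, and on $C_h$ we have $V^\mu=-qS$ and $Tv-V^\mu=qG$. The residual has magnitude $L$ at $z_h$ and $G/H$ on $C_h$, which proves the residual bound.

Suppose that steps $1,\dots,k-1$ are clean, where $k\le K$. The error $u_{k-1}-V^\mu$ is then $q^kG$ on $C_h$, and it is $-q^kL$ at the probe state at distance $k$ from $z_h$. Therefore
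$$\|u_{k-1}-V^\mu\|\ge q^k\max\{L,G\}.\tag{11}$$

*Step 3: The next triangles.* Suppose that $y\le Ty$ and $y(h,1)=-qS$. The maximum $\bar y$ of $y$ on $C_{hj}$ satisfies
$$\bar y\le\max\{-q^2S,\ -(1-q)qS_{hj}+q\bar y\}.$$
Since $S_{hj}\ge qS$, this gives $\bar y\le-q^2S$. The observation applies to $V^\mu$ and, by (A2), to $w=v-G$.

With respect to $w$, leave has action value $-q^2S$ on $C_{hj}$. Cycle has value at most $-(1-q)qS_{hj}-q^3S\le-q^2S$, with strict inequality for $j\ge1$. Thus $\mu$ leaves $C_{hj}$ for $j\ge1$. For every $j$, (2) now gives
$$T_\mu w=T_\mu^{K+1}w=V^\mu=-q^2S\quad\text{on }C_{hj}.\tag{12}$$

*Step 4: A clean round.* Here $v'=T_\mu^{K+1}w+q^{K+1}G$. On $C_h$, this equals $-qS+q^{K+1}G=-L_{h0}\le0$. On $C_{h0}$, it equals $G_{h0}-qS_{h0}$ by (12). Inequality (8) gives (A2).

*Step 5: An attacked round.* If the $i$th attack of the round occurs at step $k$, put
$$d_i=\min\{\bar d,\ q^{K+1-i}Q^i\max\{L,G\}\},\qquad\alpha=q^{k-K}d_i.$$
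The adversary outputs $V^\mu+e$, where $e$ is defined as follows. On $C_h$, it takes the values $-\alpha,0,\alpha$ at the states reached from $(h,1),(h,2),(h,3)$, respectively, by $K-k$ cycle moves. On all child triangles $C_{hj}$ it equals $\alpha$. Elsewhere it is zero.

The first attack satisfies the expansion constraint by (11). Just before a later attack, the error on $C_h$ has norm $q^{k-1-K}d_{i-1}$. The constraint then follows from $d_i\le(Q/q)d_{i-1}$. Also, $\|V^\mu+e\|\le q\sigma+q^{-K}\bar d\le RH$. Thus (4) holds. This argument uses only that $\|e\|=\alpha$ and that this norm is attained on $C_h$.

Suppose that the round contains $j$ attacks, and put $d=d_j$. The final errors on $C_h$ are $(-d,0,d)$. The final error on $C_{hj}$ is also $d$. Indeed, if step $K$ is attacked, this holds by definition. If step $K$ is clean, it holds because $C_{hj}$ and $(h,3)$ have the same successor $(h,1)$ under $\mu$. Consequently,
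$$v'(h,1)=-qS-d=-L_{hj},\qquad v'(h,2)=-qS,$$
and on $C_{hj}$,
$$v'=d-q^2S=(1+q)Hd-q(qS+2Hd)=G_{hj}-qS_{hj}.$$
Finally, $\|v'-V^\mu\|\le d$, so (9) gives (A2). ■

*Theorem 2:* For every finite MDP, adversary, and attack pattern,
$$S(v_n)\le M_nS(v_0),\qquad\|V^*-V^{\mu_{n+1}}\|\le qM_nS(v_0).\tag{13}$$
Suppose that ties follow a fixed order on actions. For every $N$, there are a deterministic two-action MDP, a vector $v_0$ with $S(v_0)>0$, and a nonanticipating adversary for which both inequalities are equalities for all $n\le N$ and all attack patterns.

*Proof:* Lemmas 1–3 give (13). For equality, take the tree of all words of length at most $N$, with $x_\emptyset=(L_\emptyset,0)$. Set $v_0=0$ on $z^1,\dots,z^K$. At a state that reaches $z^0$ in $l\ge0$ leave actions, set $v_0=-q^lL_\emptyset$. Then $v_0\le Tv_0$, $S(v_0)=L_\emptyset$, and $v_0$ is aligned with the empty word.

By Lemma 4, $v_n$ is aligned with $h=A_1\cdots A_n$. Choose $L_\emptyset$ so small that the cap $\bar d$ is never reached in this finite tree. The loss of $\mu_{n+1}$ is then at least $qS_h=qM_nS(v_0)$. Since it is also at most $qS(v_n)$, both equalities follow. ■

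By Lemma 3, the sequence $\mathbb E\log M_n$ is subadditive and $\mathbb E\log M_n-\log2$ is superadditive. Similarly, for $t\ge0$, $\log\mathbb EM_n^{-t}$ is superadditive and becomes subadditive after adding $t\log2$. Fekete's lemma therefore defines
$$\gamma=\lim_n\frac1n\mathbb E\log M_n,\qquad\Lambda(t)=\lim_n\frac1n\log\mathbb EM_n^{-t},$$
and gives, for every $n$,
$$0\le\mathbb E\log M_n-n\gamma\le\log2,\qquad0\le n\Lambda(t)-\log\mathbb EM_n^{-t}\le t\log2.\tag{14}$$
In particular, the Lyapunov exponent $\gamma$ can be computed to any accuracy from $(p,q,Q,K)$. By (7), it also satisfies
$$\mathbb E[\log(1+H\Pi_1);A_1\ge1]\le\gamma-\log q\le\mathbb E[\log(1+2H\Pi_1);A_1\ge1].\tag{15}$$

The function $\Lambda$ is convex and $\Lambda(0)=0$. The all-clean pattern shows that
$$\Lambda(t)\ge K\log p+t\log(1/q).\tag{16}$$
If $\gamma>0$, choose $n$ with $\mathbb E\log M_n>\log2$. Differentiating the upper bound on $n\Lambda(t)$ in (14) at zero shows that $\Lambda(t)<0$ for small $t>0$. Hence $\Lambda$ has a unique positive zero $\kappa$ and is negative on $(0,\kappa)$.

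*Theorem 3:* Fix $p,q,Q,K,R$, and let ties follow a fixed order on actions. Let $W(\epsilon)$ be the supremum of $\mathbb E\tau_\epsilon$ over finite MDPs, admissible initial vectors, and nonanticipating adversaries. As $\epsilon\to0$,
$$W(\epsilon)=\begin{cases}(1+o(1))\,|\gamma|^{-1}\log(1/\epsilon),&\gamma<0,\\ \Theta(\log^2(1/\epsilon)),&\gamma=0,\\ \Theta(\epsilon^{-\kappa}),&\gamma>0.\end{cases}$$

*Proof:* Put $b=\log(\bar S/\epsilon)$. The positive constants $c,C$ may change between occurrences but do not depend on $\epsilon$.

*Step 1: Two martingales.* For $x\ne0$, let $X_n^x=F_{A_n}\circ\dots\circ F_{A_1}(x)$. Let $\operatorname{LIM}$ be a Banach limit, that is, a positive shift-invariant linear extension of the limit to bounded sequences. Define
$$\varphi(x)=\operatorname{LIM}_n\big(\mathbb E\log|X_n^x|-n\gamma\big).$$
Lemma 3 and (14) show that the sequence is bounded and that $|\varphi(x)-\log|x||\le\log2$. Linearity and shift invariance give $\mathbb E\varphi(F_{A_1}(x))=\varphi(x)+\gamma$. Thus $Y_n=\varphi(X_n^{(1,0)})-n\gamma$ is a martingale with bounded increments, and
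$$|Y_n+n\gamma-\log M_n|\le\log2.\tag{17}$$
When $\gamma>0$, the same argument applied to $\operatorname{LIM}_n\mathbb E|X_n^x|^{-\kappa}$ produces a martingale $Z_n$ with
$$2^{-\kappa}M_n^{-\kappa}\le Z_n\le2^\kappa M_n^{-\kappa}.\tag{18}$$

*Step 2: Upper bounds.* Applying (13) from time $m$ shows that $\tau_\epsilon\le n$ whenever $\log M_{m,n}<-b$.

If $\gamma<0$, let $\nu$ be the first time that $\log M_n<-b$. Optional stopping of $Y$ gives $|\gamma|\mathbb E(\nu\wedge n)\le b+C$ for every $n$. Hence $W(\epsilon)\le(b+C)/|\gamma|$.

If $\gamma\ge0$, let $\nu$ instead be the exit time of $\log M_n$ from $[-b,\log8]$, and let $\pi$ be the probability of exit below. A sufficiently long clean run forces an exit, so $\mathbb E\nu<\infty$. Restart the recursion from $(1,0)$ after each exit. The resulting trials are independent and identically distributed, so Wald's identity gives $W(\epsilon)\le\mathbb E\nu/\pi$.

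For $\gamma>0$, optional stopping of $Y$ gives $\mathbb E\nu\le C$. Optional stopping of $Z$ gives
$$2^{-\kappa}\le\mathbb EZ_\nu\le4^{-\kappa}+C\pi e^{\kappa b}.$$
Therefore $W(\epsilon)\le Ce^{\kappa b}$.

For $\gamma=0$, we have
$$\log2\ge\mathbb EY_\nu\ge(1-\pi)\log4-\pi(b+C),$$
so $\pi\ge c/b$. Choose $m$ with $m\log(1/q)\ge1+2\log2$. By (17), a block of $m$ clean rounds lowers $Y$ by at least one. The increments of $(Y_{km})_k$ thus have conditional variance at least $p^{Km}$. Stopping this martingale at $k=\lceil\nu/m\rceil$ gives
$$\mathbb E\nu\le C(1+\mathbb EY_\nu^2)\le C(1+\pi b^2).$$
Hence $W(\epsilon)\le Cb^2$.

*Step 3: Lower bounds.* Use the tree and initial vector from Theorem 2, now with $L_\emptyset=\sigma$. For $n\le N$, let $m\le n$ be the last round in which the cap was active, or zero if there was none. At time $m$, we have $S_h\ge2H\bar d=\sigma/H$. Lemmas 3 and 4 therefore give
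$$\|Tv_n-v_n\|\ge\frac{\sigma M_{m,n}}{4H^2}.$$
Consequently, $\tau_\epsilon\le N$ implies
$$\min_{0\le m\le n\le N}\log M_{m,n}<C-b.\tag{19}$$

If $\gamma>0$, apply Ville's inequality to $Z$ restarted at each $m$. The probability of (19) is at most $C(N+1)e^{-\kappa b}$. This is at most $1/2$ for $N=\lfloor ce^{\kappa b}\rfloor$ with $c$ small.

If $\gamma\le0$, Lemma 3 and (17) give
$$\log M_{m,n}\ge N\gamma-2\max_{k\le N}|Y_k|-2\log2.$$
Doob's inequality gives $\mathbb P\{\max_{k\le N}|Y_k|\ge y\}\le CN/y^2$. For $\gamma=0$, the probability of (19) is therefore at most $1/2$ when $N=\lfloor cb^2\rfloor$ with $c$ small. For $\gamma<0$, it is $O(b^{-1/3})$ when $N=\lfloor(b-b^{2/3})/|\gamma|\rfloor$. In each case, $\mathbb E\tau_\epsilon\ge N\,\mathbb P\{\tau_\epsilon>N\}$ completes the proof. ■

The tree used above is very large. The next result shows that small MDPs are almost as slow, because the adversary can reuse their states.

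*Theorem 4:* In the setting of Theorem 3, suppose that $\gamma>0$ and fix $t\in(0,\kappa)$. There are $c,C>0$ such that, for all small $\epsilon$, some deterministic two-action MDP with at most $C\log^3(1/\epsilon)$ states admits an initial vector and a nonanticipating adversary with $\mathbb P\{\tau_\epsilon\ge c\epsilon^{-t}\}\ge1/2$.

*Proof:* Fix an integer $m\ge1$, to be chosen independently of $\epsilon$. Divide the rounds into *phases*, each ending with the first attacked round after its $m$th round.

*Step 1: The MDP.* Let $J=\lceil\log(\bar d/\epsilon)/\log(1/q)\rceil$. For each *scale* $D\in\{\bar d,\bar d/2,\bar d/4,\dots\}$ with $D\ge\epsilon$, take $J+3$ copies of the following tree. Its initial pair is $x_\emptyset=(D,(1+q)HD)$, and its words have length at most $J$ and contain only zeros after position $m$. Each tree has $O(J)$ states, so the disjoint union has $O(J^3)$ states.

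A vector is aligned with $\emptyset$ on such a tree if it has norm $D$ there and equals $-D$ at $z^0$, $D$ on $C_\emptyset$, and zero on $z^1,\dots,z^K$. Start with such a vector on one tree of scale $\bar d$ and with zero on the others. Call a tree *idle* if the current vector vanishes on its root path and triangles. On an idle tree, the greedy policy leaves every triangle and has value zero.

*Step 2: Changing trees.* During a phase, the adversary follows Lemma 4 on the active tree and uses $e=0$ elsewhere. The exception is the closing round, which it recognizes at that round's first attack.

At the $i$th attack of the closing round, occurring at step $k$, it selects an idle tree whose scale $D'$ is the largest not exceeding $d_i$. On that tree, it puts $e=-q^{k-K}D'$ at $z^{K-k}$. It also puts $e=q^{k-K}D'$ at $z^{K-k-1}$, or on $C_\emptyset$ if $k=K$. These entries are omitted if no scale is small enough. On the active triangle it puts $e=-\alpha$, and all other entries are zero. Step 5 of Lemma 4 shows that this is admissible. At the end of the round, the tree selected at the last attack is aligned with $\emptyset$ and becomes active.

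On the abandoned tree, the vector is nonpositive and vanishes on the root path. Each later round preserves these properties and sets one more level of triangles to zero, since leave is strictly best when the exit has value zero. The tree is therefore idle after $J+1$ rounds, and an idle copy of every scale is always available.

*Step 3: Duration.* Let $D_i$ and $\nu_i$ be the scale and length of phase $i$, and let $M^{(i)}$ be the factor $M_{\cdot,\cdot}$ over that phase. Define these variables for all $i$ from the attack pattern, ignoring the lower limit on scales and the limit on depth.

Call phase $i$ *good* if $D_iq^{\nu_i}\ge\epsilon$. While all phases are good, $D_i\ge\epsilon$ and $\nu_i\le J$, so the construction is available. By Lemma 4, the residual at the start of each round of phase $i$ is then at least $D_iq^{\nu_i}\ge\epsilon$.

Let $d$ be the final capped amplitude in the closing round, which starts at a word $h$, and put $S'=qS_h+2Hd$. Either $d=\bar d$, or $d\ge q^KS_h/2$ and hence $d\ge cS'$. If the cap is never active during the phase, Lemma 3 gives $S'\ge HD_iM^{(i)}$. Otherwise, $S'\ge2H\bar dq^{\nu_i}$. Thus
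$$D_{i+1}\ge d/2\ge c_0\min\{D_iM^{(i)},\ \bar dq^{\nu_i}\},\tag{20}$$
where $c_0>0$ does not depend on $m$.

The variable $\nu_i-m$ is geometric and independent of the first $m$ rounds of the phase. Since $\Lambda(t)<0$, (16) gives $p^Kq^{-t}<1$. Hence $\mathbb Eq^{-t(\nu_i-m)}$ is a finite constant independent of $m$. Every round multiplies the coordinate sum by at least $q$, so (14) gives $\mathbb E(M^{(i)})^{-t}\le Ce^{m\Lambda(t)}$.

Choose $m$ so that $c_0^{-t}\mathbb E(M^{(i)})^{-t}\le1/2$. The attacks in phase $i$ are independent of $D_i$, so (20) yields
$$\mathbb ED_{i+1}^{-t}\le\tfrac12\mathbb ED_i^{-t}+C.$$
These moments are therefore bounded. By Markov's inequality, each phase fails to be good with probability at most $C\epsilon^t$. A union bound over the first $\lceil c\epsilon^{-t}\rceil$ phases proves the claim. ■

By Theorem 3, $\gamma<0$ is necessary and sufficient for logarithmic expected termination time uniformly over MDPs. We finally express this condition through the evaluation depth. For $\lambda>0$, define
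$$K_*=\min_{\theta\in(0,1]:\ \rho(\theta)<1}\frac{(1+\theta)\log H}{\log(1/\rho(\theta))}.\tag{21}$$

*Theorem 5:* For every $\eta\in(0,1)$, there is $H_0$ with the following property. Suppose that $H\ge H_0$, $Q\le1/\eta$, $1-p\ge\eta/H$, and $\lambda\ge\eta/H$. Then
$$\gamma>0\ \text{ for }1\le K\le(1-\eta)K_*,\qquad\gamma<0\ \text{ for }K\ge(1+\eta)K_*.$$
Moreover, $K_*=\Theta(H\log H)$, with constants depending only on $\eta$.

*Proof:* All constants below depend only on $\eta$. Let $\xi$ equal $\log q$ with probability $p$ and $\log Q$ otherwise. Since $\lambda>0$, we have $(1-p)\log Q\le\log(1/q)$. Therefore $\mathbb E|\xi|\le C/H$ and, as $\xi$ is bounded, $\mathbb E\xi^2\le C/H$. For $\theta\in[0,1]$, it follows that
$$1-\theta\lambda\le\rho(\theta)\le1-\theta\lambda+C\theta^2/H,\qquad\eta/H\le\lambda\le C/H.$$
A small constant $\theta$ gives $K_*\le CH\log H$. Conversely, the ratio in (21) is at least $c\theta^{-1}H\log H$. Thus $K_*=\Theta(H\log H)$, and a minimizer satisfies $\theta\ge c$.

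If $K\ge(1+\eta)K_*$, use this minimizer and the inequality $\log(1+x)\le x^\theta/\theta$ in (15). For large $H$,
$$\gamma\le-H^{-1}+\theta^{-1}(2H)^\theta\rho(\theta)^K\le-H^{-1}+CH^{-1-\eta}<0.$$

Now let $K\le(1-\eta)K_*$. By (15), it suffices to prove
$$I:=\mathbb E[\log(1+H\Pi_1);A_1\ge1]>\log(1/q).$$
If $K\le(H/\eta)\log4$, then $\Pi_1\ge q^K\ge c$. Hence $I\ge(\eta/H)\log(1+cH)$, which suffices for large $H$.

Otherwise, $p^K\le1/4$. Let $\theta$ minimize $H^\theta\rho(\theta)^K$ over $[0,1]$. We have
$$H^\theta\rho(\theta)^K\ge H^{-1+\eta}.$$
This is immediate if $\rho(\theta)\ge1$ and follows from (21) otherwise.

Put $U=\log(H\Pi_1)$, and let $\mathbb P_\theta$ have density $\Pi_1^\theta/\rho(\theta)^K$. Under $\mathbb P_\theta$, the steps remain independent and are clean with probability at most $p$. Also, $\operatorname{Var}_\theta U\le CK/H\le C\log H$. Chebyshev's inequality gives
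$$\mathbb P_\theta\big\{A_1\ge1,\ |U-\mathbb E_\theta U|\le C\sqrt{\log H}\big\}\ge1/2.$$
The mean $\mathbb E_\theta U$ is the derivative of $\log(H^\theta\rho(\theta)^K)$. It is zero at an interior minimizer, nonnegative if $\theta=0$, and nonpositive if $\theta=1$. In all three cases,
$$e^{-\theta U}\min\{1,e^U\}\ge e^{-|U-\mathbb E_\theta U|}.$$
Using $\log(1+x)\ge\frac12\min\{1,x\}$, we conclude that
$$I\ge\tfrac12H^\theta\rho(\theta)^K\,\mathbb E_\theta\big[e^{-\theta U}\min\{1,e^U\};A_1\ge1\big]\ge\tfrac14H^{-1+\eta}e^{-C\sqrt{\log H}}.$$
For large $H$, this exceeds $\log(1/q)$. ■

In this regime, the sufficient threshold (10), optimized over $\theta$, is $(1+o(1))K_*$. Its leading constant therefore cannot be improved.

## V. Numerical Example

We evaluate the bounds at the parameters used in the experiments of [3], namely $p=q=0.9$, $Q=1.5$, and $R=1$. Here $H=10$, $\lambda\approx0.0543$, and $\rho(1)=0.96$.

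For $a=\epsilon=0.01$, condition (5) requires $K>450$ regardless of $\delta$. Its second term exceeds $450$ when $\ell\le0.018$, and its first term does so when $\ell\ge0.018$. In contrast, (10) with $\theta=1$ holds for $K\ge147$, for every precision, confidence, and MDP. Almost sure convergence holds for every $K\ge1$.

The experiments in [3] use $K=4$. Keeping only rounds with exactly one attack in (15) gives
$$\gamma\ge\log0.9+0.2916\log11.935>0.6.$$
Inequality (16) gives $\kappa\le4$. By (7), every attacked round multiplies $M_n$ by more than $10$, so
$$e^{\Lambda(3.99)}\le0.9^{0.01}+10^{-3.99}<1.$$
Hence $3.99<\kappa\le4$. At these parameters, the method converges on every fixed MDP, but its worst-case expected termination time grows at least as fast as $\epsilon^{-3.99}$.

## VI. Conclusion and Future Work

In the attack model of [3], accuracy at termination needs no lower bound on the evaluation depth. The depth instead governs the running time. The recursion (6) gives the exact worst-case loss, and the sign of its Lyapunov exponent decides whether the worst-case termination time is logarithmic. These results are uniform over MDPs, so an instance-dependent bound such as [3, Theorem 2] can be smaller on a particular problem. We have not determined the worst case for a prescribed number of states or under randomized tie-breaking, and attacks on the improvement step remain to be studied.

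## References

[1] M. L. Puterman and M. C. Shin, "Modified policy iteration algorithms for discounted Markov decision problems," *Management Science*, vol. 24, no. 11, 1978.

[2] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[3] A. Yekkehkhany, H. Feng, and J. Lavaei, "Adversarial attacks on computation of the modified policy iteration method," in *IEEE Conference on Decision and Control*, 2021.

[4] A. Yekkehkhany, H. Feng, D. Ying, and J. Lavaei, "A hitting time analysis for stochastic time-varying functions with applications to adversarial attacks on computation of Markov decision processes," *IEEE Transactions on Automatic Control*, pp. 3615–3630, 2024.

[5] B. Scherrer, V. Gabillon, M. Ghavamzadeh, and M. Geist, "Approximate modified policy iteration," arXiv:1205.3054, 2012.

[6] P. G. Canbolat and U. G. Rothblum, "(Approximate) iterated successive approximations algorithm for sequential decision processes," *Annals of Operations Research*, vol. 208, 2013.

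[7] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[8] B. Lesner and B. Scherrer, "Tight performance bounds for approximate modified policy iteration with non-stationary policies," arXiv:1304.5610, 2013.

[9] M. Gargiani, R. Sieber, E. Balta, D. Liao-McPherson, and J. Lygeros, "Inexact policy iteration methods for large-scale Markov decision processes," arXiv:2404.06136, 2024.

[10] H. Furstenberg and H. Kesten, "Products of random matrices," *Annals of Mathematical Statistics*, vol. 31, no. 2, 1960.

[11] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Mathematica*, vol. 131, 1973.
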